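# A randomized exponential penalty method for linear programming with $o(\sqrt n)$ KKT solves per digit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider methods for linear programming that learn about the constraint matrix only by solving KKT systems. The solves are exact and all other computation is free. For a problem with $n$ nonnegative variables and a known central point, path-following methods reduce the duality gap by a factor $\varepsilon$ with $O(\sqrt n\log(1/\varepsilon))$ solves. We construct a randomized exponential penalty method whose expected number of solves is

$$O\Big(\sqrt n\,\exp\big(-c(\log n/\log\log n)^{1/3}\big)\log(1/\varepsilon)\Big),$$

where $c>0$ is an absolute constant. The saving exceeds every power of $\log n$ and holds for every constraint matrix. It comes from predicting the effect of the bounds with random solves made earlier, on outdated KKT matrices. We also verify that deterministic methods cannot attain this bound.

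**Key words:** Linear programming, exponential penalty methods, KKT systems, oracle complexity, randomized algorithms.

## 1 Introduction

Many methods for linearly constrained optimization use the constraint matrix $A$ only through KKT systems

$$\begin{bmatrix}B&A^T\\A&0\end{bmatrix}\begin{bmatrix}d\\ \psi\end{bmatrix}=\begin{bmatrix}g\\0\end{bmatrix},\tag{1}$$

where $B$ is symmetric positive definite. Interior point methods are of this kind. So is the method of Martínez, Pilotta and Raydan [14], which treats the bounds by an exponential penalty with a quadratic tail and saves work by reusing an old $B$. They analyze its convergence but do not bound the number of systems.

We ask how small that number can be made. A *solve* is the computation of $d$ in (1) for a chosen $B$ and $g$. We study the problem

$$\text{Minimize } \mathbf 1^Tx\ \text{ subject to }\ Ax=A\mathbf 1,\ x\ge0,\tag{2}$$

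where $\mathbf 1\in\mathbb R^n$ is the vector of ones. Every linear program with a known primal-dual central point takes this form after scaling. The initial duality gap is $n$ and the target is $\varepsilon n$. A method knows $n$ and $\varepsilon$, and learns about $A$ only through solves. Everything else is exact and free, including the minimization of explicit convex functions.

The classical bound is $O(\sqrt n\log(1/\varepsilon))$ solves, due to Renegar [16]. Lee and Sidford [11] replace $n$ by the rank, at the price of logarithmic factors, which gives no gain when $A$ has rank $n/2$. The known bounds for quasi-Newton interior point methods are worse than those for Newton directions [5]. Fewer than $\sqrt n$ solves suffice for unit capacity flows [13], for regression at low accuracy [3], and for $\ell_p$ regression with fixed $1<p<\infty$ [1]. The recent paper [18] improves the arithmetic cost of dense problems using explicit inverses. We know of no earlier bound $o(\sqrt n)\log(1/\varepsilon)$ for general linear programs.

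Our main result, Theorem 1, is a randomized method with such a bound in expectation. As a complement, Theorem 2 shows that for small $\varepsilon$ deterministic methods, including that of [14], need $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ solves.

The construction has two parts. First, we show that $o(\sqrt n)$ exact solves per digit suffice if rough entries of the inverse KKT matrix are available for free. This part draws on accelerated proximal points [6], on lower models built from all past information [4], and on lazy updates [8]. Learning a matrix while optimizing also underlies the matrix game algorithms of [7].

Second, we obtain the rough entries from old random solves, although far more diagonal entries have changed than there are stored solves. Sketches are used to detect large coordinates in interior point methods in [2]. The idea of multiplying independent estimates when samples are scarcer than dimensions comes from Kong and Valiant [9]. We combine it with a chain of shifted matrices, as in [12], and with random rounding, as in [17].

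Section 2 treats subproblems without bounds. Section 3 defines the penalty method and Section 4 counts its iterations. Section 5 supplies the rough entries and proves Theorem 1. Section 6 concerns deterministic methods, and Section 7 contains final remarks.

**Notation.** The null space of $A$ is $L$, and $e_i$ is a coordinate vector. Scalar functions, products and inequalities act on vectors entrywise. If the columns of $Z$ are a basis of a subspace $M$, we put $R_M(B)=Z(Z^TBZ)^{-1}Z^T$. Thus a solve returns $R_L(B)g$. For positive diagonal $E$,

$$R_{M^\perp}(B)=B^{-1}-B^{-1}R_M(B^{-1})B^{-1},\qquad R_{EM}(B)=E\,R_M(EBE)\,E.\tag{3}$$

So, if $B$ is diagonal and $M$ is a diagonal scaling of $L\times L^\perp$ or $L^\perp\times L$, a product with $R_M(B)$ costs two solves.

## 2 Separable subproblems without bounds

Let $\kappa\ge10$ be an integer, let $B$ be diagonal with $I\preceq B\preceq\kappa I$, and put $R=R_M(B)$. Then $\|R\|\le1$. Consider

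$$\text{Minimize } f(d)=\sum_if_i(d_i)\ \text{ subject to }\ d\in M,\qquad 1\le f_i''\le\kappa,$$

with solution $d^*$. Write $\nabla f(d)=g+Bd+h(d)$, where $g=\nabla f(0)$. Each $h_i$ is a $\kappa$-Lipschitz function of $d_i$.

A *rough column* is any vector within $\eta=\kappa^{-23}$ of $Re_i$ in the maximum norm. The next algorithm uses two products with $R$ and at most $\kappa^{24}$ rough columns.

**Algorithm 1.** *Stationary Newton iteration with rough columns*

Let $\omega>0$ be given and put $\tau=\kappa^{-15}\omega$. The vectors $d_j=-(1-(1-1/\kappa)^j)Rg-Rv_j$ are kept implicitly.

**Step 1.** Compute $Rg$ and set $v_0=0$.

**Step 2.** For $j=0,\dots,\kappa^3-1$, do the following. Approximate $d_j$ by $\hat d_j$, evaluating $Rv_j$ with rough columns. Obtain $\hat h_j$ from $h(\hat d_j)$ by zeroing the entries of modulus at most $2\tau$. If more than $\kappa^{21}$ entries remain, return $d=0$. Otherwise set $v_{j+1}=(1-1/\kappa)v_j+\hat h_j/\kappa$.

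**Step 3.** Compute and return $d=d_{\kappa^3}$.

**Lemma 1.** *Suppose that $\|d^*\|\le\omega$, and that $\|h(d)\|_1\le\kappa^6\omega$ whenever $\|d\|\le\kappa\omega$. Then the output of Algorithm 1 is within distance $\omega/\kappa^2$ of $d^*$.*

*Proof.* We show inductively that $\|v_j\|_1\le2\kappa^6\omega$ and $\|d_j\|\le\kappa\omega$. Assume these bounds up to index $j$ and put $h=h(d_j)$. Then

$$\|h(\hat d_j)-h\|_\infty\le2\kappa^7\eta\omega\le\tau.$$

A retained entry has $|h_i|>\tau$ and a zeroed entry has $|h_i|\le3\tau$. Hence at most $\kappa^{21}$ entries are retained, and $|\hat h_j-h|\le\min\{3\tau,|h|\}$. It follows that

$$\|\hat h_j\|_1\le2\kappa^6\omega,\qquad \|\hat h_j-h\|\le(3\tau\kappa^6\omega)^{1/2}\le\omega/\kappa^4.$$

The first inequality gives the bound on $v_{j+1}$.

Since $RBd_j=d_j$, we have $d_{j+1}=d_j-R(\nabla f(d_j)+\hat h_j-h)/\kappa$. Also $B/\kappa\preceq\nabla^2f\preceq\kappa B$. Thus $d\mapsto d-R\nabla f(d)/\kappa$ contracts the $B$-norm on $M$ by the factor $1-\kappa^{-2}$. Using $\|Rv\|_B\le\|v\|$ and summing the errors,

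$$\|d_{j+1}-d^*\|\le\|d_{j+1}-d^*\|_B\le(1-\kappa^{-2})^{j+1}\sqrt\kappa\,\omega+\omega/\kappa^3.$$

This completes the induction, and $j+1=\kappa^3$ gives the claim. $\square$

## 3 Treating the bounds by a self-dual exponential penalty

In Sections 3–5, $n$ is larger than a suitable absolute constant. Put

$$\lambda=\frac1{224\log n},\qquad \chi(t)=1+\frac{\max\{t-1,0\}}\lambda.$$

Define the convex $C^2$ function $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(t)=\begin{cases}-1-\lambda\big(e^{-(1+t)/\lambda}-1\big)&\text{if }t\le-1,\\ t&\text{if }|t|\le1,\\ 1+\lambda\log\chi(t)&\text{if }t\ge1.\end{cases}$$

It penalizes violations of $t\ge-1$ exponentially. The map $-\varphi'$ is its own inverse, so the convex conjugate is $\varphi^*(t)=\varphi(-t)$. Therefore

$$\gamma(x,y):=\varphi(x)+\varphi(y)+xy\ge0,\quad\text{with equality if }y=-\varphi'(x).\tag{4}$$

Note that $\varphi''\ge1/\chi$, that $|1/\varphi''-\chi|\le1$, and that $\varphi''\le1$ on $[-1,\infty)$. The Bregman distance $D(x,y)=\int_y^x(x-t)\varphi''(t)\,dt$ satisfies

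$$D(x,y)\ge\frac{(x-y)^2}{2\max\{\chi(x),\chi(y)\}},\qquad D(x,y)\ge\lambda^2\Big(\sqrt{\chi(x)}-\sqrt{\chi(y)}\Big)^2.\tag{5}$$

For the second inequality, replace $x,y$ by $\max\{x,1\},\max\{y,1\}$, which does not increase $D$. With $X=\chi(x)$ and $Y=\chi(y)$, we then have $D=\lambda^2(X\log(X/Y)-X+Y)\ge\lambda^2(\sqrt X-\sqrt Y)^2$.

For $z=(x,y)\in\mathbb R^{2n}$ write $\bar z=(y,x)$, and let $\bar\imath$ be the index exchanged with $i$. Put $\mathcal L=L\times L^\perp$. The exchange maps $\mathcal L$ onto $\mathcal L^\perp$, so $\langle z,\bar z\rangle=0$ on $\mathcal L$. Define

$$\Gamma(z)=\sum_{i=1}^{2n}\varphi(z_i)+\tfrac12\langle z,\bar z\rangle=\sum_{i=1}^n\gamma(x_i,y_i),\qquad \nu=300n.$$

**Outer iterations.** A *feasible pair* for (2) and its dual is a nonnegative $(x,y)\in(\mathbf 1,\mathbf 1)+\mathcal L$. Its gap $x^Ty$ bounds the objective error of $x$, and is an affine function on this affine space. Call the pair *$\mu$-centered* if all $x_iy_i\ge\mu$ and $x^Ty\le\nu\mu$. The pair $(\mathbf 1,\mathbf 1)$ is $1$-centered.

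Given a $\mu$-centered pair, divide the primal variables by $x$ and multiply the dual ones by $x/\mu$. By (3) we may work with the scaled $L$. So assume $x=\mathbf 1$ and $\mu=1$; the feasible pairs now lie in $(\mathbf 1,y)+\mathcal L$.

**Lemma 2.** *The vector $b=(\mathbf 1,y)/4-\mathbf 1$ satisfies $b\ge-1$ and $\Gamma(b)\le\nu$. If*

$$p\in b+\mathcal L,\qquad p\ge-1-\tfrac1{112},\qquad\Gamma(p)\le\tfrac14,\tag{6}$$

*then $3(p+\mathbf 1)+(\mathbf 1,y)/4$ is a $\frac38$-centered feasible pair.*

*Proof.* We have $\|b\|_1\le77n$, $\varphi(b_i)\le2|b_i|$ and $\frac12\langle b,\bar b\rangle\le n$. This proves the first assertion.

The new pair is the combination of $4(p+\mathbf 1)\in(\mathbf 1,y)+\mathcal L$ and $(\mathbf 1,y)$ with weights $3/4$ and $1/4$. Its entries are at least $3/14$. If both $p_i,p_{\bar\imath}\le-1/2$, then $\gamma(p_i,p_{\bar\imath})\ge1/2$, which is excluded. So one entry of each couple is at least $7/4$, and the products are at least $3/8$.

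Since $\varphi(t)\ge t-1/2$, we have $(1+p_i)(1+p_{\bar\imath})\le2+\gamma(p_i,p_{\bar\imath})$. Hence $4(p+\mathbf 1)$ has gap at most $33n$. The new gap is at most $100n\le3\nu/8$. $\square$

**Inner iterations.** It remains to find $p$. With a small absolute constant $c_0>0$, fixed in Section 5, put

$$s=\big\lfloor\exp\big(c_0(\log n/\log\log n)^{1/3}\big)\big\rfloor,\quad H=s\sqrt\nu,\quad\theta=s/\sqrt\nu,\quad\rho=5s^4,\quad\kappa=\rho+1.$$

We shall use that $\theta\le1/2$ and that $s$ exceeds every fixed power of $\log n$. The function

$$F(z)=\Gamma(z)-\tfrac12\langle z-b,\bar z-\bar b\rangle=\sum_i\varphi(z_i)+\langle\bar b,z\rangle-\tfrac12\langle b,\bar b\rangle$$

is strictly convex and coercive, and equals $\Gamma$ on $b+\mathcal L$.

The algorithm stores a growing subspace $V\subset\mathcal L^\perp$ of known constraints. Let $P$ and $Q$ be the orthogonal projections on $\mathcal L$ and $\mathcal L^\perp$. To *split* a vector $v$ means to add $Qv$ and $\overline{Pv}=Q\bar v$ to $V$. This costs two solves, and afterwards $v,\bar v\in V+\bar V$.

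**Algorithm 2.** *Inner iterations*

Set $V=\{0\}$, $\alpha=\mathbf 1\in\mathbb R^{2n}$ and $t=0$.

**Step 1.** Let the *center* $m=m_t$ minimize $F$ on $b+V^\perp$. Put $G=G_t=-F(m)$, $a=a_t=\sqrt{\chi(m)}$ and $u^+=-\varphi'(m)$. If $G\le1/4$, return $p=\overline{u^+}$.

**Step 2.** Put $w_i=\max\{1,4\alpha_i^2/H\}$ and define the *caps* $c_i=Hw_i/w_{\bar\imath}$. Define $\psi_i$ by $\psi_i(0)=\psi_i'(0)=0$ and $\psi_i''=\min\{\varphi'',c_i\}$.

**Step 3.** Split $m-b$. Put $\hat m=b+P(m-b)$ and $u^0=(1-\theta)u^++\theta\,\overline{\hat m}$.

**Step 4.** Consider, for $u\in u^0+\mathcal L^\perp$, the function

$$f(u)=\sum_i\psi_i(u_i)+\langle b,u\rangle-\tfrac12\langle b,\bar b\rangle+\frac1{2\rho}\sum_ic_i(u_i-u_i^0)^2.$$

Apply Algorithm 1 to it in the variables $d=\sqrt{c/\rho}\,(u-u^0)\in M=\operatorname{diag}(\sqrt c)\mathcal L^\perp$. Use $\omega=\kappa\sqrt{\theta G}$ and the diagonal matrix $B=B_t$ given by

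$$B_{ii}=1+\rho\min\{1,a_i^2/c_i\}\ \text{ if }c_i\ge H,\qquad B_{ii}=1\ \text{ otherwise}.$$

Add $u-\bar b$ to $V$, where $u$ is the output.

**Step 5.** For each $i$ with $|a_i-\alpha_i|>\sqrt H/10$, *reset* $\alpha_i\leftarrow a_i$ and split $e_i$. Set $t\leftarrow t+1$ and go to Step 1.

In the variables $d$, the second derivatives of $f$ are $1+\rho\psi_i''/c_i\in[1,\kappa]$, as Section 2 requires. The function $\psi_i$ continues the exponential by a quadratic, like the penalty used in [14].

## 4 Convergence of the inner iterations

The first lemma holds even if Algorithm 1 receives incorrect columns.

**Lemma 3.** *At every iteration:*

*(i) $V\subset\mathcal L^\perp$ and $u^+\in\bar b+V$. The point $p=\overline{u^+}$ lies in $b+\mathcal L$ and satisfies $\Gamma(p)=G\in[0,\nu]$.*

*(ii) For $t'\le t$, we have $G_{t'}-G_t=\sum_iD(m_{t,i},m_{t',i})\ge\lambda^2\|a_t-a_{t'}\|^2$.*

*(iii) We have $\|a\|^2\le3\nu/\lambda^2$, $p\ge-1-\frac1{112}$ and $c\ge1$.*

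*Proof.* Optimality of $m$ gives $\varphi'(m)+\bar b\in V$, that is, $u^+\in\bar b+V$. Inductively $u^0\in\bar b+\mathcal L^\perp$, so $V$ stays inside $\mathcal L^\perp$. By (4),

$$F(p)+F(m)=-\langle u^+-\bar b,m-b\rangle=0,$$

and hence $\Gamma(p)=G$. Since $m_t-m_{t'}$ is orthogonal to $\nabla F(m_{t'})$, we get the equality in (ii). The inequality follows from (5).

Initially $u^+=\bar b$. So $G_0=\Gamma(b)\le\nu$, $m_0=-\varphi'(\bar b)\le1$ and $a_0=\mathbf 1$. Now (ii) gives $\|a\|^2\le4n+2\nu/\lambda^2\le3\nu/\lambda^2\le n^2$. Thus $\varphi'(m)\le1+2\lambda\log n$, which is the bound on $p$. Finally, $c_i\ge H/w_{\bar\imath}\ge\min\{H,s^2\lambda^2/12\}\ge1$. $\square$

In particular, the output always satisfies (6).

**Lemma 4.** *Put $\beta=\lambda^2/200$ and assume that Algorithm 1 receives rough columns. If Algorithm 2 completes iteration $t\ge1$, then $G_{t-1}-G_{t+1}\ge\beta\theta G_t$.*

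*Proof.* Suppose not. We shall deduce $G_{t+1}\le(1-\theta/2)G_t$, a contradiction. Unindexed quantities are those of Steps 1–4 of iteration $t$. Put $\|v\|_c^2=\sum_iv_i^2/c_i$, and recall that

$$c_ic_{\bar\imath}=H^2,\qquad\theta H=s^2,\qquad\theta G\le H.$$

**(a) The centers respect the caps.** Let $z$ be $m_{t-1}$, $m_t$ or $m_{t+1}$. By Lemma 3(ii) and Step 5 of iteration $t-1$, we have $|\sqrt{\chi(z_i)}-\alpha_i|\le\sqrt H/5$. Therefore

$$\chi(z_i)\le Hw_i\ \text{ for all }i,\qquad z_i/\lambda\ge\chi(z_i)\ge Hw_i/12\ \text{ if }w_i>1.\tag{7}$$

Let $\mathcal I=\{i:w_i>1\text{ or }w_{\bar\imath}>1\}$. For $i\in\mathcal I$, one of $e_i,e_{\bar\imath}$ was split before $m_t$ was computed. By (5) and (7), the parts of $m_t-m_{t-1}$ and $m_{t+1}-m_t$ outside $\mathcal I$ each have squared norm at most $2H\beta\theta G$.

The vector $v=m-\hat m=Q(m-b)$ vanishes on $\mathcal I$, because $m-b\perp Qe_i$ there. It is added to $V$ in Step 3, so $\|v\|^2=\langle v,m_t-m_{t+1}\rangle$. Since $c_i=H$ outside $\mathcal I$,

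$$\|m-\hat m\|_c^2\le2\beta\theta G.\tag{8}$$

Now let $z$ be $m_t$ or $m_{t+1}$, let $V$ be the subspace defining it, and put $W=V+\bar V$. The preceding center minus $b$ lies in $W$, as do the $e_i$ with $i\in\mathcal I$. So $\operatorname{dist}(z-b,W)^2\le2H\beta\theta G$.

The projection of $z-b$ on $W$ lies in $\bar V\subset\mathcal L$, and $\bar W=W$. Hence $\langle z-b,\bar z-\bar b\rangle\le\operatorname{dist}(z-b,W)^2$. As $F(z)\le0$,

$$\Gamma(z)\le\beta s^2G\le\beta H^2.\tag{9}$$

Suppose $w_{\bar\imath}>1$. From $z_iz_{\bar\imath}\le\Gamma(z)$ and (7),

$$\chi(z_i)\le\max\{1,z_i/\lambda\}\le\max\{1,\,0.06H/w_{\bar\imath}\}.$$

By (7), this forces $w_i=1$, and then $\chi(z_i)\le c_i$. If $w_{\bar\imath}=1$, the last inequality is already in (7). Thus

$$\chi(m_t)\le c,\qquad\chi(m_{t+1})\le c.\tag{10}$$

**(b) The minimum of $f$ is small.** Put $\varphi_i(x)=\psi_i^*(-x)$. Then $\varphi_i''=\max\{\varphi'',1/c_i\}$ and $\varphi_i\ge\varphi$, with equality where $\chi\le c_i$. Define

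$$\Phi(z,u)=\sum_i\varphi_i(z_i)+\langle z-b,u\rangle+\tfrac12\langle b,\bar b\rangle.$$

Let $u^*$ minimize $f$ on $u^0+\mathcal L^\perp$. Put $z_i=-\psi_i'(u_i^*)$ and $r=c(u^*-u^0)/\rho$. Optimality says that $z-b-r\in\mathcal L$, so $\langle z-b,u^*-u^0\rangle=\rho\|r\|_c^2$. Fenchel's equality then gives

$$-f(u^*)=\Phi(z,u^0)+\tfrac\rho2\|r\|_c^2.$$

By (10), the function $\Phi(\cdot,u^+)$ attains its minimum $-G$ at $m$. So

$$\Phi(z,u^+)\ge-G+\tfrac12\|z-m\|_c^2.$$

Put $q=z-\hat m$. Using $\Gamma(z)\ge0$, then $\hat m-b\in\mathcal L$, and then $q-r\in\mathcal L$, we obtain

$$\Phi(z,\overline{\hat m})\ge-\tfrac12\langle q,\bar q\rangle=-\langle q,\bar r\rangle+\tfrac12\langle r,\bar r\rangle\ge-H\|q\|_c\|r\|_c-\tfrac H2\|r\|_c^2.$$

Combine the last two bounds with weights $1-\theta$ and $\theta$. Since

$$s^2\|q\|_c\|r\|_c\le\tfrac14\|z-m\|_c^2+\tfrac14\|m-\hat m\|_c^2+2s^4\|r\|_c^2$$

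and $\rho=5s^4$, inequality (8) yields

$$f(u^*)\le(1-\theta)G+\beta\theta G/2.\tag{11}$$

**(c) The minimizer is close to $u^0$.** Let $u^1=(1-\theta)u^++\theta\bar m$, and put $z^k_i=-\psi_i'(u_i^k)$ for $k=0,1$. By (10), $m_i=-\psi_i'(u_i^+)$. Let $D_i\le D$ be the Bregman distance of $\psi_i$. Since $\psi_i'$ is $c_i$-Lipschitz and $D_i$ is convex in its first argument,

$$\tfrac12\|z^1-m\|_c^2\le\sum_iD_i(u_i^1,u_i^+)\le\theta\sum_iD(m_{\bar\imath},u_i^+)=2\theta\Gamma(m).$$

Here we used $D(m_{\bar\imath},u_i^+)=\gamma(m_i,m_{\bar\imath})$, which follows from (4). The Lipschitz bound also gives $\|z^0-z^1\|_c\le\theta H\|m-\hat m\|_c$. By (8) and (9),

$$\|z^0-m\|_c\le s^2\sqrt{\theta G}.\tag{12}$$

In the variables $d$, the function $f$ is $1$-strongly convex. Its gradient at $0$ equals $\sqrt{\rho/c}\,(\hat m-z^0)$ modulo $M^\perp$. Hence

$$\|d^*\|\le\sqrt\rho\,\|\hat m-z^0\|_c\le2\sqrt\rho\,s^2\sqrt{\theta G}\le\omega.$$

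**(d) The nonlinear part has small $\ell_1$ norm.** Let $\|d\|\le\kappa\omega\le\kappa^2\sqrt H$. Let $\zeta_i$ be the maximum of $|f_i''-B_{ii}|$ between $0$ and $d_i$. Then $\|h(d)\|_1\le\|\zeta\|\|d\|$.

First consider the indices with $c_i\ge H$. At a point $u_i$ of the corresponding segment, put $x=-\psi_i'(u_i)$. Then $\psi_i''(u_i)=\min\{1/\varphi''(x),c_i\}$ and $|x-z_i^0|\le\sqrt{\rho c_i}\,|d_i|$. As $\chi$ is $1/\lambda$-Lipschitz,

$$\zeta_i\le\frac\rho H+\frac\rho{\lambda\sqrt H}\left(\frac{|z_i^0-m_i|}{\sqrt{c_i}}+\sqrt\rho\,|d_i|\right).$$

By (12), this part of $\zeta$ has norm at most $\kappa+2\kappa^{7/2}/\lambda\le\kappa^4$.

Now let $c_i<H$. By (a), $H<c_{\bar\imath}=Hw_{\bar\imath}\le12a_{\bar\imath}^2$. If the segment stays in $u_i\ge-1$, then $\zeta_i\le\rho/c_i=\rho c_{\bar\imath}/H^2$. These $\zeta_i$ sum to at most $12\rho\|a\|^2/H^2\le\kappa$.

For the remaining indices we use $\zeta_i\le\kappa$ and count them. We have $u_i^+\ge-2$ and $\hat m_{\bar\imath}=m_{\bar\imath}\ge\lambda c_{\bar\imath}/12$. Hence $u_i^0+1\ge\theta\lambda c_{\bar\imath}/24$. A segment reaching $u_i<-1$ therefore requires

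$$d_i^2\ge\frac{c_i}\rho\left(\frac{\theta\lambda c_{\bar\imath}}{24}\right)^2=\frac{s^4\lambda^2c_{\bar\imath}}{576\rho}\ge\frac H\kappa.$$

There are at most $\kappa^5$ such indices. Altogether $\|\zeta\|\le\kappa^5$, and so $\|h(d)\|_1\le\kappa^6\omega$.

**(e) Conclusion.** By (c) and (d), Lemma 1 applies. With (11), the output $u$ of Step 4 satisfies

$$f(u)\le f(u^*)+\tfrac\kappa2(\omega/\kappa^2)^2\le(1-\theta/2)G.$$

Since $u-\bar b\perp m_{t+1}-b$, relation (10) and Fenchel's inequality give $-G_{t+1}=\Phi(m_{t+1},u)\ge-f(u)$. This is the announced contradiction. $\square$

**Corollary 1.** *With any rough columns, Algorithm 2 stops after $O(\sqrt n\log^3n/s)$ iterations and $O(\sqrt n\log^4n/s)$ resets. For any iterations $t_0<t_1<\cdots$,*

$$\sum_k\|B_{t_{k+1}}-B_{t_k}\|_F^2\le\kappa^2\sqrt n.\tag{13}$$

*Proof.* Lemma 4 gives $G_{t+1}\le G_{t-1}/(1+\beta\theta)$, and the iteration bound follows.

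Each reset of $\alpha_i$ ends a time interval over which $a_i$ changes by more than $\sqrt H/10$. For fixed $i$ these intervals do not overlap. Divide each into $O(\log n)$ dyadic intervals and apply the Cauchy–Schwarz inequality. By Lemma 3(ii), the squared increments of $a$ over all dyadic intervals of one length sum to at most $\nu/\lambda^2$. There are $O(\log n)$ lengths. So the number of resets is $O(\nu\log^2n/(\lambda^2H))$.

A reset affects two caps. If $c_i$ is the same at two iterations, the change in $B_{ii}$ is at most $2\rho/\sqrt H$ times the change in $a_i$. Thus the sum in (13) is at most $4\rho^2\nu/(\lambda^2H)$ plus $2\rho^2$ times the number of resets. This is at most $\kappa^2\sqrt n$. $\square$

## 5 Implementation with outdated KKT matrices

Computing each rough column by a solve would lose the gain in Corollary 1. Instead we estimate the columns from stored solves. Put

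$$\delta=\kappa^{-100},\qquad J=\lceil\log_{1.1}(2\kappa)\rceil,\qquad\ell=\lceil\log_2(2\kappa/\delta)\rceil,\qquad\sigma_j=1.1^{J-j}-1.$$

For a parameter $\Lambda\ge2$, put

$$\Xi=(30\kappa^2\Lambda)^\ell,\qquad k_j=16\,\delta^{-2}\,\Xi^{2(J+1-j)},\qquad q_j=\lceil k_j/\Lambda\rceil.$$

For each *level* $j=0,\dots,J$, let $C_j$ be a diagonal matrix with $I\preceq C_j\preceq\kappa I$, and put $S_j=R_M(C_j+\sigma_jI)$. A *sketch of level $j$* is a matrix $S_j\Theta\Theta^T/q_j$, where $\Theta$ has $q_j$ independent standard Gaussian columns. It costs $q_j$ products with $S_j$.

The next lemma tolerates a squared change $k_j$ in the diagonal, about $\Lambda$ times the cost of a sketch.

**Lemma 5.** *Let $M$ and $B$ be as in Section 2, and suppose $\|B-C_j\|_F^2\le k_j$ for all $j$. From $\ell^{J+1}$ independent sketches of each level, and no further solves, one can form a random matrix such that each entry is within $\delta$ of the corresponding entry of $R_M(B)$ with probability at least $3/4$.*

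*Proof.* For a random matrix $Z$, let $\operatorname{sd}(Z)$ be the supremum of the standard deviations of $u^TZv$ over fixed unit vectors $u,v$. Put $R_j=R_M(B+\sigma_jI)$. Starting with $E_{-1}=0$, we construct random matrices $E_j$, with columns in $M$, such that

$$\|\mathbb EE_j-R_j\|\le\delta/2,\qquad\operatorname{sd}(E_j)\le k_{j+1}^{-1/2}.\tag{14}$$

Since $\sigma_J=0$ and $k_{J+1}=16/\delta^2$, Chebyshev's inequality then proves the lemma.

Fix $j$ and write $\Delta=B-C_j$, $S=S_j$ and $k=k_j$. Set $Y_0=0$ and

$$Y_{l+1}=Y_l+(I-E^{(l)}\Delta)\big(S^{(l)}-Y_l-S^{(l)}\Delta Y_l\big),\qquad E_j=Y_\ell.\tag{15}$$

Here the $S^{(l)}$ are sketches of level $j$ and the $E^{(l)}$ are copies of $E_{j-1}$, all independent. Thus $E_J$ uses $\ell^{J-j+1}$ sketches of level $j$.

*The mean.* We have $(I+S\Delta)R_j=S$. Independence therefore gives

$$\mathbb EE_j-R_j=-T^\ell R_j,\qquad T=I-\big(I-(\mathbb EE_{j-1})\Delta\big)(I+S\Delta).$$

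The operator $T$ maps $M$ into $M$, and we restrict it to $M$. If $j=0$, then $\|T\|\le\kappa/(1+\sigma_0)\le1/2$.

If $j\ge1$, let $K$ and $K'$ be the compressions to $M$ of $B+\sigma_{j-1}I$ and $C_j+\sigma_jI$. Put $\sigma=\sigma_{j-1}-\sigma_j$. The compression of $\Delta$ is $K-K'-\sigma I$. So, on $M$,

$$(I-R_{j-1}\Delta)(I+S\Delta)=K^{-1}(I+\sigma K'^{-1})(I-\sigma K^{-1})K.$$

Now $\|\sigma K'^{-1}\|\le1/10$, $\|\sigma K^{-1}\|\le1/11$, and $K$ has condition number at most $\kappa$. Together with (14) for $j-1$, this gives

$$\|KTK^{-1}\|\le\tfrac15+\kappa\cdot\tfrac\delta2\cdot\kappa(1+\kappa)\le\tfrac12.$$

In both cases $\|T^\ell\|\le\kappa2^{-\ell}\le\delta/2$. This is the first part of (14).

*The variance.* The quantity $[Z]=\max\{\|\mathbb EZ\|,\sqrt k\operatorname{sd}(Z)\}$ is subadditive. For independent $Z,Z'$ we claim that

$$[Z\Delta Z']\le3\kappa\,[Z]\,[Z'].\tag{16}$$

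Let $\tilde Z,\tilde Z'$ be the centered matrices. Each of $\tilde Z\Delta\,\mathbb EZ'$ and $(\mathbb EZ)\Delta\tilde Z'$ has $\operatorname{sd}$ at most $\kappa[Z][Z']/\sqrt k$. For unit $u,v$, conditioning on $Z'$ gives

$$\mathbb E(u^T\tilde Z\Delta\tilde Z'v)^2\le\operatorname{sd}(Z)^2\,\mathbb E\|\Delta\tilde Z'v\|^2\le\operatorname{sd}(Z)^2\operatorname{sd}(Z')^2\|\Delta\|_F^2\le[Z]^2[Z']^2/k.$$

The mean of $Z\Delta Z'$ has norm at most $\kappa[Z][Z']$, so (16) follows.

A Gaussian sketch has $\operatorname{sd}(S^{(l)})^2\le2/q_j$, whence $[S^{(l)}]\le\Lambda$. By induction, $[E^{(l)}]\le2$. Applying (16) twice in (15),

$$[Y_{l+1}]+1\le30\kappa^2\Lambda\,([Y_l]+1).$$

Thus $[E_j]\le\Xi$ and $\operatorname{sd}(E_j)\le\Xi/\sqrt{k_j}=k_{j+1}^{-1/2}$. $\square$

**Theorem 1.** *There are absolute constants $c,C>0$ and a randomized method with the following property. For every $n\ge3$, every $A$ and every $\varepsilon\in(0,1/2]$, the method returns a feasible pair for (2) with gap at most $\varepsilon n$. It accesses $A$ only through exact solves with diagonal $B$, and their expected number is at most*

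$$C\sqrt n\,\exp\big(-c(\log n/\log\log n)^{1/3}\big)\log(1/\varepsilon).$$

*Proof.* Since $n$ solves determine $L$, we may assume that $n$ is large. By Lemma 2, it suffices to find a point satisfying (6) a total of $O(\log(1/\varepsilon))$ times. We show that each time takes $O(\sqrt n\log^5n/s)$ solves in expectation.

*An ideal run.* Lemma 5 requires matrices that are independent of the sketches. We arrange this by rounding. Whenever Algorithm 1 requests column $i$, draw a fresh $\xi$ uniformly from $[1/4,3/4]$ and supply the rough column

$$\eta\,\lfloor Re_i/\eta+\xi\mathbf 1\rfloor.\tag{17}$$

Call the resulting execution of Algorithm 2 the *ideal run*. It depends only on the problem and the numbers $\xi$, and Corollary 1 applies to it.

Call a request *bad* if some entry of $Re_i/\eta+\xi\mathbf 1$ is within $2\delta/\eta$ of an integer. The corresponding entry of $Re_i$ must have modulus at least $\eta/8$. There are at most $64/\eta^2$ such entries, since $\|Re_i\|\le1$. So a request is bad with probability at most $512\,\delta/\eta^3\le\kappa^{-24}$. The expected number of bad requests is at most one per iteration.

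*The actual run.* Take an odd $N_0=O(\log n)$ large enough that the median of $N_0$ independent estimates from Lemma 5 fails, for a given entry, with probability at most $n^{-4}$. Put

$$N_1=N_0\ell^{J+1},\qquad\Lambda=(J+1)N_1\kappa^3.$$

Both $J$ and $\ell$ are $O(\log s)$. Therefore

$$\log k_0=O\big(\log^2s\,(\log s\log\log s+\log\log n)\big).$$

Choose $c_0$ so small that $k_0\le\sqrt n$ for large $n$.

Draw $N_1$ Gaussian matrices $\Theta$ for each level, independently of the numbers $\xi$. Maintain the products $S_j\Theta$ as follows.

- When a cap $c_i$ changes, $M$ is rescaled in one coordinate. By (3) and the Sherman–Morrison formula, all new products of level $j$ are determined by the old ones and by $S_je_i$. This costs one product per level.
- Initially, and whenever $\|B_t-C_j\|_F^2>k_j$, set $C_j=B_t$ and recompute the products of level $j$.

To answer a request, form the median estimates of the column. If all vectors within $\delta$ of them in the maximum norm give the same result in (17), return that result. Otherwise compute $Re_i$ exactly and round it.

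The matrices and subspaces of the ideal run are independent of the $\Theta$. That run involves at most $n^3$ entries of the matrices $R$. So, with probability at least $1-1/n$, all estimates along it have error at most $\delta$. On this event, induction on the requests shows that the actual run coincides with the ideal run. Moreover, only bad requests lead to exact columns.

*The count.* By (13), level $j$ is computed at most $1+\kappa^2\sqrt n/k_j$ times along the ideal run. Since $q_j\le2k_j/\Lambda$, the total number of products for these computations is at most

$$(J+1)\,\frac{2N_1}\Lambda\,\big(k_0+\kappa^2\sqrt n\big)\le4\sqrt n/\kappa.$$

Each iteration costs $O(1)$ further solves in expectation, and each reset costs $O(J)$. By Corollary 1 and Markov's inequality, the actual run ends within a budget of $O(\sqrt n\log^5n/s)$ solves with probability at least $1/2$.

If the budget is exhausted, restart Algorithm 2 with new random numbers. By Lemma 3, any returned point satisfies (6), even if some estimate failed. The expected number of attempts is at most two. Finally, $\log^5n\le\sqrt s$ for large $n$, which gives the stated bound. $\square$

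## 6 Deterministic methods

We now check that randomization is essential. The argument is a resisting oracle in the sense of [15]; see [10] for one based on matrix-vector products. The notation of this section is independent of Sections 2–5. For an index set $I$, the vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere.

We use the following reduction. Let $V$ be a subspace and let $X,Y$ be matrices with $Y^TX=\mathrm{Id}$ and $X^TV=\{0\}$. For a subspace $L'$, define

$$L=\{d\in V^\perp:Y^Td\in L'\},\quad\text{so that}\quad L\supset XL',\quad L^\perp=V+YL'^\perp.\tag{18}$$

A solve for $L$ minimizes $\frac12d^TBd-g^Td$ on $L$. Minimizing first over $d\in V^\perp$ with $Y^Td$ fixed leaves a known positive definite quadratic on $L'$. So a solve for $L$ costs one solve for $L'$.

**Lemma 6.** *Let $m-32N\ge m_0\ge100$ and let $0\le a\in\mathbb R^m$. For every deterministic method making $N$ solves in $\mathbb R^m$, there are subspaces $L_+,L_-$ that give it identical answers, and vectors $x\in L_+$, $y\in L_-^\perp$, with the following properties. Both vectors have first entry $-1$ and all other entries nonnegative, and*

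$$\max\{a^T|x|,\ a^T|y|\}\le(1+2000/\sqrt{m_0})^N\|a\|.$$

*Proof.* For $N=0$, take $L_+=\mathbb R^m$, $L_-=\{0\}$ and $x=y=-e_1$. Otherwise let $(B,g)$ be the first query. Scale it so that $\mathbb R^m$ is the orthogonal sum of $B$-invariant subspaces $T_+,T_-$ of dimensions at least $(m-1)/2$, with eigenvalues at least $1$ on $T_+$ and at most $1$ on $T_-$.

Discard index $1$ and the at most $m/9$ indices with $a_i>3\|a\|/\sqrt m$. On the remaining indices, the diagonal of each projection on $T_\pm$ sums to at least $m/3$. The two diagonals add up to $\mathbf 1$. So we can choose disjoint sets $I,J$ of $16$ remaining indices on which the diagonals for $T_+$ and $T_-$, respectively, sum to at least $16/3$. Let $F$ be the complement of $I\cup J$.

Let $d^0$ minimize $\frac12d^TBd-g^Td+\frac12\|d_F\|^2$ subject to $d\perp\mathbf 1_J$. Then $v^0=g-Bd^0$ equals $d^0_F$ plus a multiple of $\mathbf 1_J$. Let $U$ be the orthogonal complement of the four vectors $\mathbf 1_J$, $B\mathbf 1_I$, $d_J^0$ and $v^0-Bd^0$.

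Passing to a subspace of codimension at most $4$ lowers either diagonal sum by at most $4$. Hence there are $\delta'\in T_-\cap U$ and $\delta''\in T_+\cap U$ with

$$\|\delta'\|=\|B\delta''\|=1,\qquad\|\delta'_J\|^2\ge\tfrac1{12},\qquad\|(B\delta'')_I\|^2\ge\tfrac1{12}.$$

Choose signs so that $\langle\delta'_J,\delta''_J\rangle\ge0$. Then one of $\delta=\delta'$ and $\delta=\delta'+\delta''$ satisfies $\|\delta\|,\|B\delta\|\le\sqrt2$ and $\|\delta_J\|,\|(B\delta)_I\|\ge1/7$.

Put $t=\|d_F^0\|/\sqrt{\delta^TB\delta}$, $d=d^0+t\delta$ and $v=v^0-tB\delta$. Then

$$Bd+v=g,\quad d\perp v,\quad d\perp\mathbf 1_J,\quad v\perp\mathbf 1_I,\quad\|v_F\|\le20\|v_I\|,\quad\|d_F\|\le20\|d_J\|.$$

Apply (18) with $V=\operatorname{span}\{v,\mathbf 1_J\}$ and, for $z\in\mathbb R^F$,

$$Xz=z-\frac{\langle v_F,z\rangle}{\|v_I\|^2}\,v_I,\qquad Yz=z-\frac{\langle d_F,z\rangle}{\|d_J\|^2}\,d_J,$$

reading $0/0$ as $0$. For every $L'$ we have $d,\mathbf 1_I\in L$ and $v,\mathbf 1_J\in L^\perp$. So the first answer is $d$. Apply the induction hypothesis on $\mathbb R^F$ with weights

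$$a'=a_F+\frac{48\|a\|}{\sqrt m}\left(\frac{|v_F|}{\|v_I\|}+\frac{|d_F|}{\|d_J\|}\right),\qquad\|a'\|\le\Big(1+\frac{1920}{\sqrt m}\Big)\|a\|.$$

If it yields $x',y'$, take $x=Xx'+\|(Xx')_I\|\mathbf 1_I$ and $y=Yy'+\|(Yy')_J\|\mathbf 1_J$. The entries of $x$ on $I$ are nonnegative and sum to $16\|(Xx')_I\|$. Hence $a^T|x|\le a'^T|x'|$, and likewise for $y$. $\square$

**Theorem 2.** *Let $n\ge200$ and $0<\varepsilon\le10^{-3}$. A deterministic method that estimates the optimal value of (2) within $\varepsilon n$ for every $A$ needs $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$ solves in the worst case, even if $B$ need not be diagonal.*

*Proof.* Suppose that $N\le n/100$ solves suffice. Put

$$K=\big(1+2000/\sqrt{n/2}\big)^N,\qquad r=\sqrt n/(3K),\qquad h=(n-2r+r^2)/2.$$

Let $x^0=re_1+he_{n-1}$ and $y^0=re_1+he_n$. Then $\mathbf 1-x^0\perp\mathbf 1-y^0$. Use (18) with $V=\operatorname{span}\{\mathbf 1-y^0\}$ and, for $z\in\mathbb R^{n-2}$,

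$$Xz=z+(rz_1-\mathbf 1^Tz)e_{n-1},\qquad Yz=z+(rz_1-\mathbf 1^Tz)e_n.$$

For every $L'$ we have $x^0\in\mathbf 1+L$ and $y^0\in\mathbf 1+L^\perp$.

Lemma 6, with $a=\mathbf 1$ and $m_0=n/2$, gives two indistinguishable problems and vectors $x,y$ of $\ell_1$ norm at most $K\sqrt n$. Since $h\ge(n-1)/2\ge r^2+rK\sqrt n$, the vectors $x^0+rXx$ and $y^0+rYy$ are nonnegative. Each has sum $h+r-r^2$.

The first is primal feasible for the first problem, whose optimal value is thus at most $h+r-r^2$. The second is dual feasible for the second problem, whose optimal value is thus at least $n-(h+r-r^2)=h+r$. Therefore $2\varepsilon n\ge r^2=n/(9K^2)$, which gives $N=\Omega(\sqrt n\log(1/\varepsilon))$. $\square$

The method of [14] accesses $A$ only through solves, since its initial point for (2) is $\mathbf 1-R_L(\mathrm{Id})\mathbf 1$. Its slightly infeasible outputs are also covered. Indeed, if $Ax=A\mathbf 1$ and $x\ge-\varepsilon$, then $(x+\varepsilon\mathbf 1)/(1+\varepsilon)$ is feasible. So $\mathbf 1^Tx$ is at most $\varepsilon n$ below the optimal value.

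## 7 Final remarks

No deterministic choice of steplengths, penalty parameters or re-initializations takes a method like that of [14] below the order $\min\{n,\sqrt n\log(1/\varepsilon)\}$. Random right-hand sides do. For fixed small $\varepsilon$, and also for $\varepsilon$ an inverse power of $n$, Theorems 1 and 2 separate the two kinds of methods by more than any power of $\log n$.

The result concerns the number of exact solves. Its constants are very large, and we make no claim about running time or practical performance.

Corollary 1 gains a power of $s$. The restriction on $s$ comes from the levels of Lemma 5, through the requirement $k_0\le\sqrt n$. We do not know whether $n^{1/2-c}\log(1/\varepsilon)$ solves suffice for some $c>0$.
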